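# Curvature-free Riemannian extrapolation via Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for extrapolation on manifolds assume a Lipschitz Hessian, and they also assume bounded curvature and unique geodesics. We show that the first assumption makes the other two unnecessary. Around its minimizer, a $\mu$-strongly convex function with $\rho$-Lipschitz Hessian forces the manifold to be almost Euclidean at scale $\mu/\rho$, with absolute constants. This holds although the curvature can be arbitrarily large and the injectivity radius arbitrarily small. Consequently, Riemannian nonlinear acceleration and Riemannian Nesterov acceleration attain accelerated rates in neighbourhoods whose size does not depend on the manifold. Examples show that the geometric estimates have the optimal order, and that the underlying holonomy bound fails for Hölder Hessians of every exponent below one.

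## 1 Introduction

We study accelerated methods for
$$\min_{x\in\mathcal M} f(x),$$
where $f$ is a smooth function on a complete Riemannian manifold $\mathcal M$. Han, Mishra, Jawanpuria and Gao [10] proposed Riemannian nonlinear acceleration (RiemNA) for this problem. The method runs Riemannian gradient descent (RGD), transports the steps to one tangent space, and computes weights by regularized least squares. It then returns a weighted average of the iterates. They showed that it attains the Chebyshev rate in the limit where the initial point tends to a nondegenerate minimizer $x^*$.

Their analysis has two sources of error. The objective is not quadratic, which is handled by a Lipschitz condition on the Hessian. The manifold is not flat, which is handled by assuming unique geodesics and using distortion lemmas whose constants depend on curvature. The distance at which acceleration sets in therefore appears to depend on the manifold. The lower bounds of [6, 9], where curvature prevents acceleration, suggest that this is unavoidable.

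This raises the question of *whether the two sources of error are independent, or whether the regularity of the objective already controls all the geometry that extrapolation uses*. The Ricci identity gives only a partial answer. It bounds just those components of the curvature that involve the gradient, and the bound degenerates at $x^*$. In fact, neither the curvature nor the injectivity radius is controlled. We show that the operations performed by the algorithm are controlled nevertheless. Our contributions are the following.

- We prove that strong convexity and a Lipschitz Hessian bound the holonomy of every loop of length $\ell$ by $2(\rho/\mu)\ell$. Balls of radius $\mu/(50\rho)$ carry charts in which the exponential map, its inverse and parallel transport are Euclidean up to explicit errors. No constant depends on curvature, injectivity radius, dimension or condition number.
- We give a non-asymptotic bound for RiemNA that is uniform over all complete manifolds and all choices of minimizing geodesics. It covers the three averaging schemes of [10], provided the recursive scheme processes the positive weights first.
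- We show that the Nesterov method of Zhang and Sra [18], run with its Euclidean parameters, accelerates on any complete manifold once $f(x_0)-f(x^*)\lesssim\mu^4/(L\rho^2)$. Here $L$ bounds the Hessian.
- We construct examples showing that these results cannot be obtained by bounding the curvature, and that the geometric estimates are sharp in order and in regularity.

## 2 Related work on curvature and acceleration

Regularized nonlinear acceleration is due to Scieur, d'Aspremont and Bach [14]. Barré, Taylor and d'Aspremont [2] gave non-asymptotic Euclidean bounds for a constrained variant. Once our chart is available, the proof of Theorem 3 follows their method of comparison with a Chebyshev-type polynomial. Li and Bao [12] analyze Anderson mixing on manifolds, assuming both a Lipschitz Jacobian and bounded sectional curvature.

The analyses of Riemannian Nesterov methods in [1, 11, 18, 19] use curvature bounds. So do the nonconvex analyses in [5, 15], which assume a Lipschitz Hessian as well. Newton's method has a curvature-free analysis [7], because each step can be studied along a single geodesic. Extrapolation and estimate sequences involve geodesic triangles, and these are what we need to control.

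On the geometric side, Tashiro [16] proved that a complete manifold carrying a function with $\operatorname{Hess}f=\mathrm{id}$ is Euclidean. Cheeger and Colding [4] proved almost-rigidity theorems of this type under a lower Ricci bound. Theorems 1 and 2 give almost rigidity with no curvature hypothesis, and they allow the Hessian to be far from a multiple of the identity.

Three ingredients of our proof are classical. The identity in Lemma 1 is a standard tool for gradient Ricci solitons [13]. Constructing a frame by transport along a family of curves is the idea of the radial gauge [17]. Almost parallel frames are used to study local geometry in [8]. To our knowledge, the bounds in terms of $\rho/\mu$ alone, and their consequences for optimization, are new.

## 3 Preliminaries

**Basic Riemannian geometry.** The manifold $\mathcal M$ is smooth, connected and complete, of dimension $n$. We write $B(x,\delta)$ and $\bar B(x,\delta)$ for open and closed metric balls, and $\operatorname{Riem}$ for the curvature tensor. Curves are piecewise smooth. A curve $\gamma$ has length $\ell(\gamma)$ and parallel transport $\Gamma_\gamma$.

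We do not assume that geodesics are unique. The symbol $\operatorname{Exp}_x^{-1}(y)$ denotes the initial velocity of *any* minimizing geodesic $[0,1]\to\mathcal M$ from $x$ to $y$. Likewise, $\Gamma_x^y$ denotes transport along any such geodesic. The choice may change at each occurrence. Throughout, $C$ and $O(\cdot)$ involve absolute constants only.

**Function class.** The objective is $C^\infty$, and only the following bounds enter the estimates.

**Assumption 1.** There are $\mu,\rho,R\in(0,\infty)$ such that $\operatorname{grad}f(x^*)=0$ and, on $\mathcal X=B(x^*,R)$,
$$\operatorname{Hess}f\succeq\mu\,\mathrm{id},\qquad \|\nabla_u\operatorname{Hess}f\|\le\rho\|u\|\quad\text{for all tangent vectors }u.$$
We put $\Lambda=\rho/\mu$.

The second inequality is the usual geodesic Lipschitz condition on the Hessian [3, Section 10.4].

**Riemannian nonlinear acceleration.** Given $x_0,\dots,x_{k+1}$ and $\lambda>0$, RiemNA computes
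$$r_i=\Gamma_{x_i}^{x_k}\operatorname{Exp}_{x_i}^{-1}(x_{i+1}),\qquad c^*=\operatorname*{arg\,min}_{c^\top 1=1}\Big\|\sum_{i=0}^k c_ir_i\Big\|^2+\lambda\|c\|_2^2 .$$
It returns an average $\bar x_{c^*,x}$ of $x_0,\dots,x_k$. With $\theta_i=\sum_{j\le i}c_j$, the main averaging scheme of [10] returns the last term of the recursion
$$\tilde x_0=x_0,\qquad \tilde x_i=\operatorname{Exp}_{\tilde x_{i-1}}\Big(\frac{c_i}{\theta_i}\operatorname{Exp}^{-1}_{\tilde x_{i-1}}(x_i)\Big).\tag{Avg.1}$$
Before running (Avg.1), we discard zero weights and relabel the pairs $(c_i,x_i)$ so that the positive weights come first. This does not change the weighted mean in Euclidean space. Remark 3 explains why we do it on a manifold.

## 4 Metric distortion from the objective

We begin with two elementary facts.

**Lemma 1.** *Under Assumption 1, $\|\operatorname{Riem}(\operatorname{grad}f,w)u\|\le2\rho\|w\|\|u\|$ on $\mathcal X$.*

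**Lemma 2.** *Under Assumption 1, the flow $\varphi_t$ of $-\operatorname{grad}f$ is defined on $\mathcal X$ for all $t\ge0$, and*
$$d(\varphi_t(x),x^*)\le e^{-\mu t}d(x,x^*),\qquad\|\mathrm D\varphi_t(x)\|\le e^{-\mu t}.$$

The holonomy of a loop is bounded by the integral of the curvature over any disc that fills it. We fill the loop by letting it flow to $x^*$. Every tangent plane of this disc contains the gradient, so Lemma 1 bounds exactly the curvature that is integrated. By Lemma 2, the integral converges.

**Theorem 1 (Almost parallel frame).** *Under Assumption 1, there is a smooth family of linear isometries $P_x:T_x\mathcal M\to\mathbb R^n$, $x\in\mathcal X$, such that every curve $\gamma$ in $\mathcal X$ from $x$ to $y$ satisfies*
$$\|P_y\Gamma_\gamma-P_x\|\le2\Lambda\,\ell(\gamma).$$
*In particular, $\|\Gamma_\gamma-\mathrm{id}\|\le2\Lambda\,\ell(\gamma)$ for every loop in $\mathcal X$.*

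A frame alone does not give a chart, as a very small flat torus shows. To exclude such collapse we use the gradient flow a second time.

**Theorem 2 (Almost Euclidean charts).** *Under Assumption 1, let $0<\delta_0\le1/(50\Lambda)$ and let $z$ satisfy $d(z,x^*)+3\delta_0\le R$. There is a diffeomorphism $\Phi$ from $B(z,\delta_0)$ onto an open subset of $\mathbb R^n$ containing $\{a:\|a\|<\delta_0\}$, such that*
$$d(x,z)\le\|\Phi(x)\|\le\tfrac43d(x,z),\qquad\|\mathrm D\Phi(x)-P_x\|\le6\Lambda\,d(x,z).$$

The next statement takes the place of the curvature-dependent distortion lemmas of [10].

**Corollary 1 (Metric distortion).** *In the setting of Theorem 2, let $\delta\le\delta_0/5$ and $x,y,w\in\bar B(z,\delta)$. Let $u\in T_x\mathcal M$ with $\|u\|\le3\delta$. Then $\operatorname{Exp}_x(u)\in B(z,\delta_0)$, and*

1. $\|\Phi(\operatorname{Exp}_x(u))-\Phi(x)-P_xu\|\le18\Lambda\delta\|u\|$,
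2. $\|P_x\operatorname{Exp}_x^{-1}(y)-(\Phi(y)-\Phi(x))\|\le14\Lambda\delta\,d(x,y)$,
3. $\|P_w\Gamma_x^w\operatorname{Exp}_x^{-1}(y)-(\Phi(y)-\Phi(x))\|\le36\Lambda\delta^2$,
4. $\big|\,\|\operatorname{Exp}_w^{-1}(x)-\operatorname{Exp}_w^{-1}(y)\|-d(x,y)\,\big|\le84\Lambda\delta^2$.

*By item 2, $\Phi$ changes distances in $\bar B(z,\delta)$ by a factor between $1-14\Lambda\delta$ and $1+14\Lambda\delta$.*

**Remark 1.** The chart $\Phi$ is not a system of normal coordinates, which need not exist at this scale (Proposition 2). The algorithms never compute $\Phi$ or $P$.

## 5 Curvature-free acceleration of Riemannian gradient descent

We now apply RiemNA to the iterates $x_{i+1}=\operatorname{Exp}_{x_i}(-\frac1L\operatorname{grad}f(x_i))$.

**Assumption 2.** We have $R\ge\mu/\rho$ and $\operatorname{Hess}f\preceq L\,\mathrm{id}$ on $\mathcal X$, where $L\ge2\mu$. We put $\kappa=L/\mu$ and $\sigma=1-1/\kappa$.

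**Remark 2.** No global convexity is needed. Suppose that $f$ has a $\rho$-Lipschitz Hessian and that $2\mu\,\mathrm{id}\preceq\operatorname{Hess}f(x^*)\preceq(L-\mu)\,\mathrm{id}$ at a critical point $x^*$. Then both assumptions hold with $R=\mu/\rho$.

**Linearized iterates.** From now on, $\Phi$ is the chart with $z=x^*$ and $\delta_0=1/(50\Lambda)$. Corollary 1 then applies to every $\delta\le1/(250\Lambda)$. Write
$$\xi_i=\Phi(x_i),\qquad H=P_{x^*}\operatorname{Hess}f(x^*)P_{x^*}^{-1},\qquad G=I-H/L.$$
The matrix $G$ is symmetric with spectrum in $[0,\sigma]$.

**Lemma 3.** *Under Assumptions 1 and 2, suppose that $x_0$ lies in the chart and $\|\xi_0\|\le\delta\le1/(250\kappa\Lambda)$. Then all RGD iterates lie in the chart, and*
$$\|\xi_i\|\le\delta,\qquad\|\xi_{i+1}-G\xi_i\|\le35\Lambda\delta^2 .$$

**Error from averaging.** The next lemma holds for arbitrary points and weights.

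**Lemma 4.** *Under Assumptions 1 and 2, let $x_0,\dots,x_k$ lie in the chart, let $c^\top1=1$, and put $\bar\xi=\sum_ic_i\xi_i$. Suppose that*
$$\max\{\|\xi_0\|,\dots,\|\xi_k\|,\|\bar\xi\|\}\le\delta,\qquad1000(k+1)\|c\|_1^2\Lambda\delta\le1.\tag{1}$$
*Then the output of (Avg.1) lies in the chart, and*
$$\|\Phi(\bar x_{c,x})-\bar\xi\|\le400(k+1)\|c\|_1\Lambda\delta^2.\tag{2}$$

**Remark 3.** Without sorting, Lemma 4 fails even on the unit circle. For the weights $(1,h-1,1-h)$ with small $h>0$, the unsorted recursion ends within $\pi h$ of $x_2$. As $h\to0$, the weighted mean tends instead to $x_0-x_1+x_2$.

The main bound uses the regularized Chebyshev value of [14],
$$S_{k,\alpha}=\min_{\deg p\le k,\ p(1)=1}\Big(\max_{t\in[0,\sigma]}p(t)^2+\alpha\|p\|_2^2\Big)^{1/2},$$
where $\|p\|_2$ is the Euclidean norm of the coefficient vector. The unregularized value is classical:
$$S_{k,0}=\frac{2}{\beta^k+\beta^{-k}},\qquad\beta=\frac{1-\sqrt{1-\sigma}}{1+\sqrt{1-\sigma}} .$$

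**Theorem 3 (Curvature-free convergence of RiemNA).** *There is an absolute constant $C$ with the following property. Under Assumptions 1 and 2, let $d_0=d(x_0,x^*)>0$ and $\bar\lambda=\lambda/d_0^2\in(0,1]$. If*
$$\epsilon:=\frac{C\kappa(k+1)^2}{\bar\lambda}\cdot\frac{\rho\,d_0}{\mu}\le1,$$
*then, for every choice of minimizing geodesics, RiemNA applied to the RGD iterates satisfies*
$$d(\bar x_{c^*,x},x^*)\le(1+\epsilon)\,\frac{S_{k,\bar\lambda}}{1-\sigma}\,d_0 .$$

Up to the factor $1+\epsilon$, this is the standard bound for quadratics in Euclidean space. It gives both a uniform limit and a uniform radius of acceleration.

**Proposition 1 (Uniform accelerated rate).** *Fix $\mu,L,\rho$ and $k\ge1$.*

1. *Let $\lambda=d_0^s$ with $2<s<3$. Then*
$$\limsup_{d_0\to0}\ \sup\ \frac{d(\bar x_{c^*,x},x^*)}{d_0}\le\frac1{1-\sigma}\,\frac2{\beta^k+\beta^{-k}} .$$
*The supremum is over all complete manifolds of all dimensions, all $f$ satisfying Assumptions 1 and 2, all $x_0$ at distance $d_0$ from $x^*$, and all choices of minimizing geodesics.*

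2. *Under Assumptions 1 and 2, let $\lambda=100^{-k}\|\operatorname{grad}f(x_0)\|^2/L^2$ and*
$$0<d_0\le\frac{100^{-k}}{C\kappa^3(k+1)^2}\cdot\frac\mu\rho .$$
*Then $d(\bar x_{c^*,x},x^*)\le6\kappa\beta^kd_0$. If $k\ge\sqrt\kappa\log(6\kappa)$ and the method is restarted from its output with the same rule for $\lambda$, every cycle multiplies the distance to $x^*$ by at most $e^{-k/\sqrt\kappa}$.*

**Remark 4.** The limit in [10] concerns one fixed manifold and one fixed objective, and it assumes unique geodesics and non-divergent iterates. Item 1 removes these assumptions and places the supremum inside the limit. The exponential dependence on $k$ in item 2 comes from the size of the Chebyshev coefficients. A dependence of the same kind appears in the Euclidean bounds of [2].

## 6 Alternative averaging schemes

The other two schemes of [10] need no sorting:
$$\bar x_{c,x}=\operatorname{Exp}_{x_k}\Big(-\sum_{i=0}^{k-1}\theta_i\,\Gamma_{x_i}^{x_k}\operatorname{Exp}_{x_i}^{-1}(x_{i+1})\Big),\tag{Avg.2}$$
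$$\bar x_{c,x}\in\operatorname*{arg\,min}_{y\in\mathcal M}\ \sum_{i=0}^kc_i\,d^2(y,x_i).\tag{Avg.3}$$
We take the minimum in (Avg.3) over the whole manifold. The weights can be negative and cut points can be arbitrarily close, so we cannot rely on convexity or differentiability of the weighted sum.

**Lemma 5.** *Under the hypotheses of Lemma 4, the minimum in (Avg.3) is attained. The output of (Avg.2) and every minimizer in (Avg.3) lie in the chart and satisfy (2).*

The proof of Theorem 3 uses the averaging scheme only through (2). Hence Theorem 3 and Proposition 1 hold for all three schemes.

## 7 Convergence of Riemannian Nesterov acceleration

Corollary 1 also applies to momentum methods. Put $q=\kappa^{-1/2}$ and $v_0=x_0$, and consider
$$\begin{aligned}
y_i&=\operatorname{Exp}_{x_i}\big(\tfrac q{1+q}\operatorname{Exp}_{x_i}^{-1}(v_i)\big),\\
x_{i+1}&=\operatorname{Exp}_{y_i}\big(-\tfrac1L\operatorname{grad}f(y_i)\big),\\
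v_{i+1}&=\operatorname{Exp}_{y_i}\big((1-q)\operatorname{Exp}_{y_i}^{-1}(v_i)-\tfrac q\mu\operatorname{grad}f(y_i)\big).
\end{aligned}\tag{3}$$
This is the constant-step method of [18] with its distortion parameter set to zero. It uses only $\mu$ and $L$.

**Theorem 4 (Curvature-free Nesterov acceleration).** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, if $x_0\in\mathcal X$ and*
$$f(x_0)-f(x^*)\le\frac{\mu^3}{C\kappa\rho^2},$$
*then the iterates (3) satisfy, for every choice of minimizing geodesics,*
$$f(x_i)-f(x^*)\le2\Big(1-\frac1{4\sqrt\kappa}\Big)^{2i}\big(f(x_0)-f(x^*)\big).$$

**Remark 5.** The radius in [18] is of order $K^{-1/2}\kappa^{-3/4}$ when the sectional curvature is bounded by $K$ in magnitude. That result needs no Lipschitz Hessian, so neither theorem contains the other. On the surfaces of Proposition 2, that radius tends to zero while ours stays fixed. Theorem 4 also gives Lipschitz Hessians a role in the lower bounds of [6, 9]. Rescaling the metric moves those hard instances arbitrarily close to $x^*$ at fixed $\mu$ and $L$, but it sends $\rho$ to infinity.

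## 8 Examples

**Unbounded curvature and nonunique geodesics.** On a manifold of constant curvature $K$ and dimension at least two, Lemma 1 gives $|K|\,\|\operatorname{grad}f\|\le2\rho$. Under Assumptions 1 and 2 this implies $|K|\le2\Lambda^2$. No such bound holds on general manifolds.

**Proposition 2.** *There are complete surfaces $\mathcal M_h$ with objectives $f_h$, for $h>0$, that satisfy Assumptions 1 and 2 with $\mu=R=\frac12$ and $L=\rho=1$. For each fixed $t\in(0,\frac14)$ they have the following properties.*

1. *The curvature at $x^*$ is $1/h$. For small $h$, two points of $\bar B(x^*,t)$ are joined by two different minimizing geodesics.*
2. *As $h\to0$, the length of the circle of radius $t$ about $x^*$ tends to $2\pi t(1-t/2)$, and its holonomy angle tends to $2\pi t$.*

**Optimality of the estimates.** By item 2, holonomy can be of order $\Lambda\ell$ for arbitrarily short loops. Theorem 1 is therefore optimal up to its constant.

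Now suppose that a chart changes distances in $\bar B(x^*,t)$ by factors within $1\pm\epsilon$. It maps the circle to a curve that surrounds the image of $x^*$ at distance at least $(1-\epsilon)t$. Comparing lengths as $h\to0$ gives $1-\epsilon\le(1+\epsilon)(1-t/2)$, so $\epsilon\ge t/4$. Thus the relative distortion $\Lambda\delta$ in Corollary 1 has the optimal order, and so does the scale $\mu/\rho$.

**Hölder Hessians.** We say that the Hessian is $\nu$-Hölder with constant $\epsilon$ if every curve $\gamma$ from $x$ to $y$ satisfies $\|\Gamma_\gamma^{-1}\operatorname{Hess}f(y)\Gamma_\gamma-\operatorname{Hess}f(x)\|\le\epsilon\,\ell(\gamma)^\nu$. Theorem 1 has no analogue for $\nu<1$.

**Proposition 3.** *For every $\nu\in(0,1)$ and $\epsilon>0$, there are a complete three-dimensional manifold and a smooth function $f$ with minimizer $x^*$ such that:*

- *$\|\operatorname{Hess}f-\mathrm{id}\|\le\epsilon$ everywhere;*
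- *the Hessian is $\nu$-Hölder with constant $\epsilon$;*
- *some loop $\gamma$ in $B(x^*,\epsilon)$ of length at most $\epsilon$ has $\|\Gamma_\gamma-\mathrm{id}\|=2$.*

## 9 Concluding remarks and perspectives

Near a nondegenerate minimizer, the single ratio $\rho/\mu$ controls both the nonlinearity of the objective and the metric distortion of the manifold. The geometric assumptions in the analysis of RiemNA can therefore be dropped. Corollary 1 is not tied to an algorithm, and it should be useful for other local analyses that assume a Lipschitz Hessian.

Our algorithmic guarantees are local, and we do not claim that their radii are optimal in $\kappa$ or $k$. The argument also needs a contracting gradient flow. It therefore does not settle whether curvature can be removed from the nonconvex complexity bounds of [5].

## References

[1] K. Ahn and S. Sra. From Nesterov's estimate sequence to Riemannian acceleration. *COLT*, 2020.

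[2] M. Barré, A. Taylor and A. d'Aspremont. Convergence of constrained Anderson acceleration. arXiv:2010.15482, 2020.

[3] N. Boumal. *An Introduction to Optimization on Smooth Manifolds*. Cambridge University Press, 2023.

[4] J. Cheeger and T. H. Colding. Lower bounds on Ricci curvature and the almost rigidity of warped products. *Annals of Mathematics*, 144, 1996.

[5] C. Criscitiello and N. Boumal. An accelerated first-order method for non-convex optimization on manifolds. arXiv:2008.02252, 2020.

[6] C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.

[7] O. P. Ferreira and B. F. Svaiter. Kantorovich's theorem on Newton's method in Riemannian manifolds. *Journal of Complexity*, 18, 2002.

[8] P. Ghanaat, M. Min-Oo and E. A. Ruh. Local structure of Riemannian manifolds. *Indiana University Mathematics Journal*, 39, 1990.

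[9] L. Hamilton and A. Moitra. No-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657, 2021.

[10] A. Han, B. Mishra, P. Jawanpuria and J. Gao. Riemannian accelerated gradient methods via extrapolation. arXiv:2208.06619, 2022.

[11] J. Kim and I. Yang. Accelerated gradient methods for geodesically convex optimization: tractable algorithms and convergence analysis. *ICML*, 2022.

[12] Z. Li and C. Bao. Riemannian Anderson mixing methods for minimizing $C^2$-functions on Riemannian manifolds. arXiv:2309.04091, 2023.

[13] O. Munteanu and J. Wang. Geometry of shrinking Ricci solitons. *Compositio Mathematica*, 151, 2015.

[14] D. Scieur, A. d'Aspremont and F. Bach. Regularized nonlinear acceleration. *Mathematical Programming*, 179, 2020.

[15] Y. Sun, N. Flammarion and M. Fazel. Escaping from saddle points on Riemannian manifolds. *NeurIPS*, 2019.

[16] Y. Tashiro. Complete Riemannian manifolds and some vector fields. *Transactions of the American Mathematical Society*, 117, 1965.

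[17] K. Uhlenbeck. Removable singularities in Yang–Mills fields. *Communications in Mathematical Physics*, 83, 1982.

[18] H. Zhang and S. Sra. An estimate sequence for geodesically convex optimization. *COLT*, 2018.

[19] D. Zhou and M. Sugiyama. Centered weak discrete Riemannian gradients: a unified framework for Riemannian optimization. arXiv:2608.21862, 2026.

## Appendix A Main proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The Ricci identity reads
$$\operatorname{Riem}(u,v)\operatorname{grad}f=(\nabla_u\operatorname{Hess}f)v-(\nabla_v\operatorname{Hess}f)u .$$
By the pair symmetry of the curvature tensor,
$$|\langle\operatorname{Riem}(\operatorname{grad}f,w)u,v\rangle|=|\langle\operatorname{Riem}(u,v)\operatorname{grad}f,w\rangle|\le2\rho\|u\|\|v\|\|w\|.\qquad\square$$

*Proof of Lemma 2.* Along a trajectory, $J=\mathrm D\varphi_t(x)u$ satisfies $D_tJ=-\operatorname{Hess}f[J]$. Hence $\|J\|\le e^{-\mu t}\|u\|$ while the trajectory stays in $\mathcal X$.

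Let $\gamma$ be a minimizing geodesic from $x^*$ to $x$. While the trajectories of all its points stay in $\mathcal X$, the curve $\varphi_t\circ\gamma$ starts at $x^*$ and has length at most $e^{-\mu t}d(x,x^*)$. It is therefore confined to the compact set $\bar B(x^*,d(x,x^*))\subset\mathcal X$. So these trajectories exist and stay in $\mathcal X$ for all time, and both bounds follow. $\square$

### A.2 Proof of Theorem 1

Identify $T_{x^*}\mathcal M$ isometrically with $\mathbb R^n$. On a normal ball at $x^*$, let $E_a^0$ be the vector field obtained by transporting $a\in\mathbb R^n$ along radial geodesics. Its covariant derivative vanishes at $x^*$. Hence there is a ball $U$ about $x^*$ on which $\|\nabla_uE_a^0\|\le2\Lambda\|u\|\|a\|$ for all $u$ and $a$. The size of $U$ will not matter.

By Lemma 2 we can choose $T$ with $\varphi_T(\mathcal X)\subset U$. Define $E_a(x)$ by transporting $E_a^0(\varphi_T(x))$ back to $x$ along the trajectory of $x$. This field is smooth on $\mathcal X$, and $a\mapsto E_a(x)$ is a linear isometry. Let $P_x$ be its inverse.

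Take a curve $x(s)$ with $x'(0)=u$, and put $\Sigma(s,t)=\varphi_t(x(s))$. Let $W(s,t)$ be the field along $\Sigma$ with $D_tW=0$ and $W(s,T)=E_a^0(\Sigma(s,T))$. Then $W(s,0)=E_a(x(s))$, and
$$D_tD_sW=\operatorname{Riem}(\partial_t\Sigma,\partial_s\Sigma)W=-\operatorname{Riem}(\operatorname{grad}f,\partial_s\Sigma)W .$$
At $s=0$, Lemmas 1 and 2 bound the right side by $2\rho e^{-\mu t}\|u\|\|a\|$. The choice of $U$ and Lemma 2 give $\|D_sW(0,T)\|\le2\Lambda e^{-\mu T}\|u\|\|a\|$. Integrating from $T$ back to $0$,
$$\|\nabla_uE_a\|\le\Big(2\Lambda e^{-\mu T}+\int_0^T2\rho e^{-\mu t}\,dt\Big)\|u\|\|a\|=2\Lambda\|u\|\|a\|.\tag{4}$$

For a vector field $J$ along a curve $\gamma$, differentiate the identity $\langle P_\gamma J,a\rangle=\langle J,E_a\rangle$ and use (4). This gives
$$\|(P_\gamma J)'-P_\gamma D_tJ\|\le2\Lambda\|\gamma'\|\|J\|.\tag{5}$$
Taking $J$ parallel and integrating proves the theorem. $\square$

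### A.3 Proof of Theorem 2

**Step 1: a local diffeomorphism.** Let $y$ be any point with $d(y,x^*)\le d(z,x^*)$. For $\|a\|<3\delta_0$, let $\Psi_y(a)$ be the time-one flow of $E_a$ from $y$. The flow line has speed $\|a\|$, so it stays in $\mathcal X$, and $d(\Psi_y(a),y)\le\|a\|$.

Put $J(t)=\partial_s\Psi_y(t(a+sb))|_{s=0}$ and $j=PJ$. Then $J(0)=0$, $J(1)=\mathrm D\Psi_y(a)b$ and $D_tJ=E_b+\nabla_JE_a$. By (4) and (5),
$$\|j'-b\|\le4\Lambda\|a\|\|j\| .$$
Since $4\Lambda\|a\|\le\frac14$, Grönwall's inequality gives $\|j(t)\|\le te^{1/4}\|b\|$ on $[0,1]$. Hence $\|j(1)-b\|\le2e^{1/4}\Lambda\|a\|\|b\|$. The matrix $A_y(a)=P_{\Psi_y(a)}\mathrm D\Psi_y(a)$ therefore satisfies
$$\|A_y(a)-I\|\le3\Lambda\|a\|\le\tfrac14.\tag{6}$$

**Step 2: lifting curves.** Let $\gamma$ start at $y$ and have length less than $2\delta_0$. Put $w(s)=P_{\gamma(s)}\gamma'(s)$, and define the lift $\alpha$ of $\gamma$ by
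$$\alpha'=A_y(\alpha)^{-1}w,\qquad\alpha(0)=0.\tag{7}$$
By (6), $\|\alpha\|\le\frac43\ell(\gamma)<\frac83\delta_0$, so the solution exists along all of $\gamma$. Both $\Psi_y\circ\alpha$ and $\gamma$ are integral curves of the time-dependent field $E_{w(s)}$ starting at $y$. Hence $\Psi_y\circ\alpha=\gamma$.

**Step 3: loops lift to loops.** Let $\gamma$ be a loop at $z$ of length less than $2\delta_0$. By Lemma 2, $\varphi_t\circ\gamma$ is a loop at $z_t=\varphi_t(z)$ of length less than $2\delta_0e^{-\mu t}$, and $d(z_t,x^*)\le d(z,x^*)$. So Step 2 applies to it. Let $a(t)$ be the endpoint of its lift. Then $a(t)$ is continuous, by continuous dependence on parameters in (7). Moreover,
$$\Psi_{z_t}(a(t))=z_t,\qquad(z_t,a(t))\to(x^*,0)\quad\text{as }t\to\infty .$$

The map $(y,a)\mapsto(y,\Psi_y(a))$ is defined and is a diffeomorphism near each point of $\mathcal X\times\{0\}$. Near such a point, $\Psi_y(a)=y$ therefore forces $a=0$. It follows that the closed set $\{t\ge0:a(t)=0\}$ is also open in $[0,\infty)$ and contains all large $t$. Thus it is all of $[0,\infty)$, and $a(0)=0$.

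**Step 4: the chart.** For $x\in B(z,\delta_0)$, let $\Phi(x)$ be the endpoint of the lift of a curve from $z$ to $x$ of length less than $\delta_0$. Given two such curves, follow the first and return along the second. By Step 3 the lift of this loop ends at $0$. Its second part, reversed, is then the lift of the second curve, by uniqueness in (7). So $\Phi$ is well defined.

We have $\Psi_z\circ\Phi=\mathrm{id}$, so $\Phi$ is injective and $d(x,z)\le\|\Phi(x)\|$. Lifting a minimizing geodesic gives $\|\Phi(x)\|\le\frac43d(x,z)$. For $\|a\|<\delta_0$, the segment from $0$ to $a$ is the lift of a curve of length $\|a\|$, so $\Phi(\Psi_z(a))=a$.

For $a$ close to $\Phi(x)$, extend a curve defining $\Phi(x)$ by the $\Psi_z$-image of the segment from $\Phi(x)$ to $a$. The total length remains below $\delta_0$, so $\Phi(\Psi_z(a))=a$. Thus $\Phi$ agrees near $x$ with a local inverse of $\Psi_z$, and it is a diffeomorphism onto an open set. Finally, $\mathrm D\Phi(x)=A_z(\Phi(x))^{-1}P_x$, and (6) gives
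$$\|\mathrm D\Phi(x)-P_x\|\le\tfrac43\cdot3\Lambda\|\Phi(x)\|\le6\Lambda\,d(x,z).\qquad\square$$

### A.4 Proof of Corollary 1

The geodesic $\gamma(t)=\operatorname{Exp}_x(tu)$, $t\in[0,1]$, stays in $\bar B(z,4\delta)\subset B(z,\delta_0)$. Its velocity is parallel, so Theorems 1 and 2 give
$$\|(\Phi\circ\gamma)'(t)-P_xu\|\le6\Lambda(\delta+t\|u\|)\|u\|+2\Lambda t\|u\|^2 .$$
The integral of the right side is $\Lambda(6\delta+4\|u\|)\|u\|$. This proves item 1. Taking $u=\operatorname{Exp}_x^{-1}(y)$, which has norm at most $2\delta$, proves item 2.

The error in item 2 is at most $28\Lambda\delta^2$. For item 3, Theorem 1 adds at most $2\Lambda\,d(x,w)\,d(x,y)\le8\Lambda\delta^2$. For item 4, apply item 2 to the pairs $(w,x)$, $(w,y)$ and $(x,y)$. $\square$

### A.5 Proof of Lemma 3

Let $d(x,x^*)\le\delta$. Choose a minimizing geodesic from $x^*$ to $x$, with initial velocity $u$ and transport $\Gamma$. Taylor's formula along it gives
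$$\|\operatorname{grad}f(x)\|\le L\delta,\qquad\|\Gamma^{-1}\operatorname{grad}f(x)-\operatorname{Hess}f(x^*)u\|\le\tfrac\rho2\delta^2\le\tfrac12L\Lambda\delta^2 .$$
Together with Theorem 1 and item 2 of Corollary 1, this yields
$$\|P_x\operatorname{grad}f(x)-H\Phi(x)\|\le(\tfrac12+2+14)L\Lambda\delta^2\le17L\Lambda\delta^2 .$$

Suppose that $\|\xi_i\|\le\delta$. Then $d(x_i,x^*)\le\delta$, and the RGD step has length at most $\delta$. By item 1 of Corollary 1, $x_{i+1}$ lies in the chart and $\|\xi_{i+1}-G\xi_i\|\le35\Lambda\delta^2$. Hence $\|\xi_{i+1}\|\le\sigma\delta+35\Lambda\delta^2\le\delta$, and the lemma follows by induction. $\square$

### A.6 Proof of Lemma 4

After sorting, every $\theta_i$ is positive. Put $\omega_i=c_i/\theta_i$ and $\tilde\xi_i=\theta_i^{-1}\sum_{j\le i}c_j\xi_j$, so that
$$\tilde\xi_i=\tilde\xi_{i-1}+\omega_i(\xi_i-\tilde\xi_{i-1}).$$
If $c_i>0$, then $\tilde\xi_i$ is a convex combination of the $\xi_j$. If $c_i<0$, then all later weights are negative, and
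$$\theta_i=1+\sum_{j>i}|c_j|,\qquad\theta_i\tilde\xi_i=\bar\xi+\sum_{j>i}|c_j|\xi_j .$$
In this case $\tilde\xi_i$ is a convex combination of $\bar\xi$ and the $\xi_j$. So $\|\tilde\xi_i\|\le\delta$ in both cases.

We prove by induction that $\tilde x_i$ lies in the chart and that $e_i=\Phi(\tilde x_i)-\tilde\xi_i$ satisfies
$$\theta_i\|e_i\|\le192\Lambda\delta^2\sum_{j\le i}|c_j|.\tag{8}$$
We have $e_0=0$. Assume the claim for $i-1$. If $c_i>0$, then $\omega_i\le1$ and $\sum_{j<i}|c_j|=\theta_{i-1}$. If $c_i<0$, then $\theta_{i-1}\ge\max\{1,|\omega_i|\}$. In both cases, (8) and (1) give
$$\max\{1,|\omega_i|\}\,\|e_{i-1}\|\le192\Lambda\delta^2\|c\|_1\le\delta .$$

Thus $\tilde x_{i-1}\in\bar B(x^*,2\delta)$, and we use Corollary 1 with radius $2\delta$. The step $u=\omega_i\operatorname{Exp}^{-1}_{\tilde x_{i-1}}(x_i)$ has $\|u\|\le3\delta|\omega_i|$. By item 2 it also satisfies
$$\|u\|\le2|\omega_i|\,\|\xi_i-\Phi(\tilde x_{i-1})\|=2\|\tilde\xi_i-\tilde\xi_{i-1}-\omega_ie_{i-1}\|\le6\delta .$$
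So item 1 applies and $\tilde x_i$ lies in the chart. Items 1 and 2 together give
$$\|e_i-(1-\omega_i)e_{i-1}\|\le64\Lambda\delta\|u\|\le192\Lambda\delta^2|\omega_i| .$$
Multiplying by $\theta_i$ and using $\theta_i(1-\omega_i)=\theta_{i-1}$ proves (8). At the last index $\theta_i=1$ and $\tilde\xi_i=\bar\xi$, which gives (2). $\square$

### A.7 Proof of Theorem 3

Put $\tau=\kappa(k+1)^2\Lambda d_0/\bar\lambda$, so that $\epsilon=C\tau$. By taking $C$ large, we may assume that $\tau$ is smaller than any given absolute constant. Write $S=S_{k,\bar\lambda}$. The polynomial $p=1$ shows that $S\le\sqrt2$.

Since $\kappa\Lambda d_0\le\tau$, the point $x_0$ lies in the chart. By Corollary 1, $\delta_1:=\|\xi_0\|\le(1+14\tau)d_0$. Lemma 3 applies with radius $\delta_1$ and gives $\|\xi_i-G^i\xi_0\|\le35i\Lambda\delta_1^2$. With item 3 of Corollary 1 we obtain, for $i\le k$,
$$\|P_{x_k}r_i-(G-I)\xi_i\|\le71\Lambda\delta_1^2,\qquad\|P_{x_k}r_i-(G-I)G^i\xi_0\|\le71(k+1)\Lambda\delta_1^2.\tag{9}$$
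Because $\|c\|_1\le\sqrt{k+1}\,\|c\|_2$ and $\bar\lambda\le1$, every $c\in\mathbb R^{k+1}$ satisfies
$$71(k+1)\Lambda\delta_1^2\|c\|_1\le O(\tau)\sqrt\lambda\,\|c\|_2.\tag{10}$$

Let $N(c)=(\|\sum_ic_ir_i\|^2+\lambda\|c\|_2^2)^{1/2}$. Take $c$ to be the coefficient vector of a polynomial $p$ attaining $S$. The second bound in (9), together with (10) and $\|G-I\|\le1$, gives
$$N(c^*)\le N(c)\le\Big(\delta_1^2\max_{[0,\sigma]}p^2+\lambda\|c\|_2^2\Big)^{1/2}+O(\tau)\sqrt\lambda\,\|c\|_2\le(1+O(\tau))Sd_0 .$$

Now let $\bar\xi=\sum_ic_i^*\xi_i$. We have $\|(G-I)^{-1}\|\le\kappa$ and $\sqrt\lambda\,\|c^*\|_2\le N(c^*)$. So the first bound in (9) and (10) yield
$$\|\bar\xi\|\le\kappa(1+O(\tau))N(c^*)\le(1+O(\tau))\kappa Sd_0,\qquad\|c^*\|_1=O\Big(S\sqrt{(k+1)/\bar\lambda}\Big).$$

Put $\delta=\max\{\delta_1,\|\bar\xi\|\}=O(\kappa d_0)$. Then $(k+1)\|c^*\|_1^2\Lambda\delta=O(\tau)$, so (1) holds. By (2), the averaging error is
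$$O\big((k+1)^{3/2}\bar\lambda^{-1/2}S\Lambda\kappa^2d_0^2\big)=O(\tau)\,\kappa Sd_0 .$$
Hence $d(\bar x_{c^*,x},x^*)\le\|\Phi(\bar x_{c^*,x})\|\le(1+O(\tau))\kappa Sd_0$. Since $\kappa=1/(1-\sigma)$, this is the claim for large enough $C$. $\square$

### A.8 Proof of Proposition 1

Let $T_k$ be the Chebyshev polynomial and $p(t)=T_k(2t/\sigma-1)/T_k(2/\sigma-1)$. The maximum of $|p|$ on $[0,\sigma]$ is $S_{k,0}$. The roots of $p$ are positive, so its coefficients alternate in sign. Since $\sigma\ge\frac12$,
$$\|p\|_2\le|p(-1)|=S_{k,0}\,T_k(1+2/\sigma)\le10^kS_{k,0}.$$
Therefore $S_{k,\bar\lambda}\le S_{k,0}(1+100^k\bar\lambda)^{1/2}$.

In item 1, both $\bar\lambda=d_0^{s-2}$ and $\epsilon=C\kappa(k+1)^2\Lambda d_0^{3-s}$ tend to zero, independently of the instance. Theorem 3 gives the claim.

In item 2, the bounds $\mu d_0\le\|\operatorname{grad}f(x_0)\|\le Ld_0$ give $100^{-k}\kappa^{-2}\le\bar\lambda\le100^{-k}$. Hence $\epsilon\le1$ and $S_{k,\bar\lambda}\le2\sqrt2\,\beta^k$. Theorem 3 then gives the factor $4\sqrt2\,\kappa\beta^k\le6\kappa\beta^k$. Since $\beta\le e^{-2/\sqrt\kappa}$, this factor is at most $e^{-k/\sqrt\kappa}$ when $k\ge\sqrt\kappa\log(6\kappa)$. The output then either equals $x^*$ or satisfies the same hypothesis as $x_0$. $\square$

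### A.9 Proof of Lemma 5

Put $m=\|c\|_1\ge1$.

**The scheme (Avg.2).** Let $v$ be the argument of $\operatorname{Exp}_{x_k}$. Summation by parts gives $\bar\xi-\xi_k=-\sum_{i<k}\theta_i(\xi_{i+1}-\xi_i)$. By item 3 of Corollary 1 and (1),
$$\|P_{x_k}v-(\bar\xi-\xi_k)\|\le36km\Lambda\delta^2\le\delta .$$
Thus $\|v\|\le3\delta$. By item 1, the output lies in the chart and the additional error is at most $54\Lambda\delta^2$. This proves (2).

**The scheme (Avg.3).** Let $F(y)=\sum_ic_id^2(y,x_i)$. By the triangle inequality,
$$F(y)\ge d^2(y,x^*)-2m\delta\,d(y,x^*)-m\delta^2,\qquad F(x^*)\le m\delta^2 .$$
So $F$ attains its minimum, and every minimizer $y$ has $d(y,x^*)\le3m\delta$. In particular $y$ lies in the chart, and
$$\delta':=\max\{\delta,\|\Phi(y)\|\}\le4m\delta\le1/(250\Lambda).$$

Put $w=\Phi(y)-\bar\xi$ and $y(t)=\Phi^{-1}(\bar\xi+tw)$ for $t\in[0,1]$. By Theorem 2, this curve is well defined, stays in $\bar B(x^*,\delta')$, and satisfies $\|Py'(t)-w\|\le\frac14\|w\|$.

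Each function $t\mapsto d^2(y(t),x_i)$ is Lipschitz. Where it is differentiable, its derivative is $-2\langle\operatorname{Exp}_{y(t)}^{-1}(x_i),y'(t)\rangle$. Indeed, the energy of a smooth variation of any minimizing geodesic touches the function from above, and it has this derivative by the first variation formula.

By item 2 of Corollary 1, the vector $-\sum_ic_iP\operatorname{Exp}^{-1}_{y(t)}(x_i)$ is within $28m\Lambda\delta'^2$ of $tw$. Hence, for almost every $t$,
$$\tfrac12\tfrac d{dt}F(y(t))\ge\tfrac34t\|w\|^2-35m\Lambda\delta'^2\|w\| .$$
Integrating and using $F(y(1))\le F(y(0))$ gives $\|w\|\le94m\Lambda\delta'^2$.

Since $\delta'\le4m\delta$, this bound and (1) imply $\|w\|\le\delta'/2$. Also $\delta'\le\delta+\|w\|$, so $\delta'\le2\delta$. Therefore $\|w\|\le376m\Lambda\delta^2$, which proves (2). $\square$

### A.10 Proof of Theorem 4

Normalize $f(x^*)=0$. On $\mathcal X$ we have $f(x)\ge\frac\mu2d^2(x,x^*)$. Put
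$$W_i=\Big(\tfrac2\mu f(x_i)+d^2(v_i,x^*)\Big)^{1/2}.$$
Then $W_0^2\le4f(x_0)/\mu$, so the hypothesis gives $\Lambda W_0\le2q/\sqrt C$. We show by induction that $x_i\in\mathcal X$ and $W_i\le(1-q/4)^iW_0$, which proves the theorem.

Assume this for $i$, and write
$$W=W_i,\qquad g=\operatorname{grad}f(y_i),\qquad b=\operatorname{Exp}_{y_i}^{-1}(v_i),\qquad w=\operatorname{Exp}_{y_i}^{-1}(x^*).$$
The points $x_i$ and $v_i$ lie in $\bar B(x^*,W)$, so the chosen geodesic between them lies in $\bar B(x^*,2W)$. A proper subsegment of a minimizing geodesic is the only minimizing geodesic between its endpoints. Hence $\operatorname{Exp}_{y_i}^{-1}(x_i)=-qb$. Since $\|g\|/L\le2W$, the gradient step stays in $\bar B(x^*,4W)\subset\mathcal X$. The Hessian bounds along these geodesics give
$$f(x_{i+1})\le f(y_i)-\tfrac1{2L}\|g\|^2,\qquad\langle g,-qb\rangle\le f(x_i)-f(y_i),\qquad\langle g,w\rangle+\tfrac\mu2\|w\|^2\le-f(y_i).$$

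Let $b^+=(1-q)b-\frac q\mu g$. Expanding the square, and using convexity of the squared norm and $q^2=\mu/L$,
$$\tfrac\mu2\|b^+-w\|^2\le(1-q)\tfrac\mu2\|b-w\|^2+q\tfrac\mu2\|w\|^2+(1-q)\langle g,-qb\rangle+q\langle g,w\rangle+\tfrac1{2L}\|g\|^2 .$$
Combining the four inequalities yields the usual estimate-sequence bound
$$V^2:=\tfrac2\mu f(x_{i+1})+\|b^+-w\|^2\le(1-q)\Big(\tfrac2\mu f(x_i)+\|b-w\|^2\Big).$$

Now apply Corollary 1 with radius $2W$. Item 4 gives $\|b-w\|\le d(v_i,x^*)+O(\Lambda W^2)$. Therefore
$$V\le\sqrt{1-q}\,W+O(\Lambda W^2)\le2W .$$
In particular $\|b^+\|\le V+\|w\|\le4W$. Items 1 and 2 then give
$$d(v_{i+1},x^*)\le\|\Phi(v_{i+1})\|\le\|b^+-w\|+O(\Lambda W^2).$$
It follows that
$$W_{i+1}\le V+O(\Lambda W^2)\le\big(1-q/2+O(\Lambda W_0)\big)W_i\le(1-q/4)W_i$$
when $C$ is large enough. $\square$

## Appendix B Proofs for the examples

### B.1 Proof of Proposition 2

Equip the plane with the metric $dt^2+\psi(t)^2d\vartheta^2$ in polar coordinates, where
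$$\psi(0)=0,\qquad\psi'(t)=1-h\log\cosh(t/h)\quad\text{for }t\le\tfrac12 .$$
Extend $\psi$ smoothly and positively to $t>\frac12$. Near $0$ the function $\psi$ is odd with $\psi'(0)=1$, so the metric is smooth at the pole $x^*$. It is also complete.

Let $f_h=\int_0^t\psi$. Then $\operatorname{Hess}f_h=\psi'\,\mathrm{id}$. On $[0,\frac12]$ we have $\frac12\le\psi'\le1$ and $|\psi''|=\tanh(t/h)\le1$. This verifies both assumptions.

The Gauss curvature is $K(t)=-\psi''/\psi$. It equals $1/h$ at the pole, and $K(t)\ge\tanh(t/h)/t$ on $(0,\frac12]$. Consider a geodesic segment of length $2t$ centred at the pole. For the normal field of length $t-|s|$, $s\in[-t,t]$, the index form equals
$$2t-\int_{-t}^tK(|s|)(t-|s|)^2\,ds .$$
This tends to $-\infty$ as $h\to0$, because $1/|s|$ is not integrable at $0$. So for small $h$ the segment is not minimizing. A minimizing geodesic between its endpoints then differs from its mirror image in the axis. This proves item 1.

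The circle of radius $t$ has length $2\pi\psi(t)$. By the Gauss–Bonnet theorem, its holonomy angle is $2\pi(1-\psi'(t))$. As $h\to0$, $\psi'(t)\to1-t$ uniformly on $[0,\frac12]$, which proves item 2. $\square$

### B.2 Proof of Proposition 3

Fix $t_1=\epsilon/7$. Choose a smooth function $\chi$ with compact support in $(0,\infty)$ that equals $1$ near $t_1$. In polar coordinates $(t,\zeta)\in(0,\infty)\times\mathbb S^2$ on $\mathbb R^3$, take the metric
$$dt^2+t^2e^{2\chi(t)w_h(\zeta)}g_{\mathbb S^2},\qquad w_h(\zeta)=\tfrac{\sqrt5}2\,h\sin(\zeta_3/h),$$
and the objective $f=t^2/2$. The metric is Euclidean near the origin and outside a compact set, so it is smooth and complete. Let $\Pi$ be the orthogonal projection onto the tangent planes of the level spheres. Then
$$\operatorname{Hess}f=\mathrm{id}+t\chi'(t)\,w_h\,\Pi .$$

For $h\le1$, the functions $w_h/h$ and the first derivatives of $w_h$ are bounded uniformly in $h$. On the support of $\chi$, so is $\nabla\Pi$, since it is determined by $\operatorname{Hess}t=(1/t+\chi'w_h)\Pi$. Hence there is a constant $M$, depending on $\chi$ but not on $h$, such that
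$$\|\operatorname{Hess}f-\mathrm{id}\|\le Mh,\qquad\|\nabla\operatorname{Hess}f\|\le M .$$
Along a curve of length $\ell$, the Hessian therefore changes by at most $2M\min\{h,\ell\}\le2Mh^{1-\nu}\ell^\nu$. The first two claims follow for small $h$.

Let $\gamma$ be the equator $\{t=t_1,\ \zeta_3=0\}$. Its length is $2\pi t_1<\epsilon$. Near $\gamma$, the metric is the cone over $e^{2w_h}g_{\mathbb S^2}$. In this metric on the sphere, the equator has length $2\pi$ and constant geodesic curvature $\sqrt5/2$.

Let $e_1,e_2,e_3$ be the radial, tangential and remaining unit fields along $\gamma$, parametrized by the angle $\vartheta$. For a suitable sign of $e_3$,
$$D_\vartheta e_1=e_2,\qquad D_\vartheta e_2=-e_1-\tfrac{\sqrt5}2e_3,\qquad D_\vartheta e_3=\tfrac{\sqrt5}2e_2 .$$
Relative to this periodic frame, parallel vectors rotate about a fixed axis with angular speed $\sqrt{1+5/4}=3/2$. After one circuit they have rotated by $3\pi$. Hence $\|\Gamma_\gamma-\mathrm{id}\|=2$. $\square$
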